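# A screened proximal bundle method with persistent oracle errors: cluster points are limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function over a closed convex subset of $\mathbb R^n$, using values and subgradients with a fixed, unknown error $\epsilon$. Kiwiel's proximal bundle method guarantees that the cluster points of its prox centers are $\epsilon$-optimal. We show that if old linearizations are dropped, the centers may circle forever, even for the Euclidean norm in the plane. We then add one test, which screens trial points against an archive of aggregate linearizations. With this test, the centers either tend to infinity or converge, along a path of finite length, to an $\epsilon$-optimal point. They converge whenever the solution set is nonempty and bounded. The test calls no oracle and does not enlarge the subproblems. The size of the archive can be bounded in terms of the dimension and the descent parameter alone.

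**Key words.** nondifferentiable optimization, proximal bundle methods, inexact oracles, convergence of iterates, self-contracted curves, Lagrangian relaxation

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Let $S\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R$ be convex. We study the problem

$$f_*:=\inf\{f(x):x\in S\}\tag{1.1}$$

when $f$ is known only through an oracle that returns, at $y\in S$, a number $f_y$ and a vector $g_y$ with

$$f_y+\langle g_y,\cdot-y\rangle\le f(\cdot)+\epsilon_g,\qquad f_y\ge f(y)-\epsilon_f.\tag{1.2}$$

The tolerances $\epsilon_f,\epsilon_g\ge0$ are unknown and do not decrease during the computation. We put $\epsilon:=\epsilon_f+\epsilon_g$. Such oracles arise when Lagrangian subproblems are solved approximately.

The main theorem of Kiwiel [Kiw06, Thm. 3.9] states that the prox centers $x^k$ of his method and their approximate values $f_x^k$ satisfy

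$$\lim_k f_x^k\le f_*+\epsilon_g,\qquad \limsup_k f(x^k)\le f_*+\epsilon.\tag{1.3}$$

It does not assert that the centers converge. For exact oracles, bounded stepsizes and solvable problems, convergence follows from a Fejér-type argument [Kiw90], [CoL93]. That argument needs a cluster point at which no linearization exceeds $\lim_k f_x^k$, and with persistent errors there may be none. The conclusion itself can then fail. For $f=|\cdot|$ on $\mathbb R^2$ and arbitrarily small $\epsilon$, the cluster points may fill a circle, even if the more recent half of all linearizations is kept (Proposition 4.2).

We remove this defect by checking each candidate center against an archive of earlier aggregate linearizations. Under the assumptions of [Kiw06], the resulting method retains (1.3) and satisfies

$$\sum_{j<k}|x^{j+1}-x^j|\le C\Big(|x^k-x^1|+\sqrt{T_1(f_x^1-f_x^k)}\Big)\quad\text{for all }k\tag{1.4}$$

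(Theorem 3.5). Here $T_1$ is the initial stepsize bound, and $C$ depends only on $n$ and the descent parameter $\kappa$. Consequently, if the centers have a cluster point, then they converge to it along a path of finite length. This happens whenever the solution set is nonempty and bounded. The bound holds even when the method drives its stepsizes to infinity in response to the errors.

The archive is compressed according to a parameter $\theta$, and (1.4) holds for $0\le\theta\le\bar\theta(n,\kappa)$, where $\bar\theta>0$. For $\theta=\bar\theta$, the size of the archive is bounded in terms of $n$ and $\kappa$. Our constants $C$ and $1/\bar\theta$ grow extremely fast with $n$, so this storage bound is theoretical. However, for every $\theta$, including $\theta=0$, only $O(\log(1/\zeta))$ linearizations are held before a stopping tolerance $\zeta$ is met. We do not improve the accuracy $\epsilon$ in (1.3), and we do not bound the number of null steps.

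The closest earlier work is as follows.

First, Hintermüller [Hin01] treats approximate subgradients and obtains statements about accumulation points. De Oliveira, Sagastizábal and Lemaréchal [OSL14] unify the approximate optimality theory of many inexact bundle methods. Xu, Li and Pong [XLP26] prove finite length for bundle methods with exact function values under the Kurdyka–Łojasiewicz property. We know of no earlier theorem giving convergence of the whole sequence of centers under (1.2).

Second, Kerger, Molinaro, Jiang and Basu [KMJB24] also replace an oracle's answer by an older, higher linearization. They store the entire history, and their error bound grows with the number of queries.

Third, our geometric estimates extend the theorem that bounded self-contracted curves have finite length [MaP91], [DDDL15], which is applied to exact proximal methods in [DDDL15], [BoD22]. A different relaxation of self-contractedness is studied in [DDD19]. Our induction on the variation along subspaces is in the spirit of Stepanov and Teplitskaya [StT17]. We must also allow violations as large as the steps themselves, so we give a complete proof.

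Section 2 describes the method, and section 3 proves (1.4). Section 4 treats variants, the counterexample and storage. Section 5 gives consequences for Lagrangian relaxation.

## 2. The screened proximal bundle method

We use the notation of [Kiw06]. At each trial point $y^k\in S$ the method records a linearization $f_k$ with

$$f_k(\cdot)=f_y^k+\langle g^k,\cdot-y^k\rangle\le f(\cdot)+\epsilon_g,\qquad f_y^k\ge f(y^k)-\epsilon_f.\tag{2.1}$$

A *cut* is a convex combination of recorded linearizations. Every cut $h$ thus satisfies $h\le f+\epsilon_g$.

Given a center $x^k$ with value $f_x^k$, a stepsize $t_k>0$ and a model $\check f_k:=\max_{j\in J^k}f_j$, let

$$y^{k+1}:=\arg\min_{x\in S}\Big\{\check f_k(x)+\frac{|x-x^k|^2}{2t_k}\Big\},\tag{2.2}$$

$$v_k:=f_x^k-\check f_k(y^{k+1}),\quad p^k:=\frac{x^k-y^{k+1}}{t_k},\quad \alpha_k:=v_k-t_k|p^k|^2,\quad V_k:=\max\{|p^k|,\alpha_k\}.\tag{2.3}$$

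The optimality conditions of (2.2) provide convex weights $\nu_j^k$, supported on the linearizations active at $y^{k+1}$, and an *aggregate cut* $\bar f_k:=\sum_j\nu_j^kf_j$ such that $p^k-\nabla\bar f_k$ is normal to $S$ at $y^{k+1}$. Hence, for $x\in S$,

$$\bar f_k(x)\ge f_x^k-v_k+\langle p^k,x-y^{k+1}\rangle=f_x^k-\alpha_k+\langle p^k,x-x^k\rangle.\tag{2.4}$$

The method below is Algorithm 2.1 of [Kiw06] with Step 4(b) added. The *archive* $\mathcal A$ is a finite set of cuts, whose updating is specified after Theorem 2.2.

**Algorithm 2.1.**

**Step 0** (initialization). Choose $x^1\in S$, $\kappa\in(0,1)$ and $0<t_1\le T_1$. Call the oracle at $y^1:=x^1$. Put $f_x^1:=f_y^1$, $J^1:=\{1\}$, $\mathcal A:=\emptyset$ and $k:=1$.

**Step 1** (subproblem). Compute (2.2), (2.3) and $\bar f_k$.

**Step 2** (stopping). Stop if $V_k=0$.

**Step 3** (stepsize increase). If $v_k<-\alpha_k$, multiply $t_k$ by $10$, put $T_k:=\max\{T_k,t_k\}$ and return to Step 1. Otherwise put $T_{k+1}:=T_k$.

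**Step 4** (screened descent test).

- (a) Obtain $f_{k+1}$ from the oracle at $y^{k+1}$.
- (b) If $f_y^{k+1}\le f_x^k-\kappa v_k<h(y^{k+1})$ for some $h\in\mathcal A$, replace $f_{k+1}$ by $h$, so that $f_y^{k+1}:=h(y^{k+1})$ and $g^{k+1}:=\nabla h$.
- (c) If $f_y^{k+1}\le f_x^k-\kappa v_k$, make a *descent step*: $(x^{k+1},f_x^{k+1}):=(y^{k+1},f_y^{k+1})$. Otherwise make a *null step*: $(x^{k+1},f_x^{k+1}):=(x^k,f_x^k)$.

**Step 5** (bundle). Choose $J^{k+1}\subset\{1,\dots,k+1\}$ containing $k+1$ and all $j$ with $\nu_j^k>0$.

**Step 6** (next stepsize). After a descent step, choose $t_{k+1}\in[t_k,T_{k+1}]$. After a null step, put $t_{k+1}:=t_k$; alternatively, any $t_{k+1}\in[t_k/10,t_k]$ is allowed if $f_x^k-f_{k+1}(x^k)\ge V_k$ and Step 3 has made no increase since the current center was adopted.

**Step 7** (loop). Put $k:=k+1$ and return to Step 1.

We use the following result. Its proof involves the linearizations only through (2.1), so they may depend on the history of the run.

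**Theorem 2.2** ([Kiw06, Lem. 2.3 and Thm. 3.9]). *Run Algorithm 2.1 without Step 4(b), with linearizations satisfying (2.1). If it stops, or cycles forever between Steps 1 and 3, then its last center satisfies $f_x^k\le f_*+\epsilon_g$ and $f(x^k)\le f_*+\epsilon$. Otherwise (1.3) holds.*

Step 4(b) substitutes a cut that is higher at $y^{k+1}$ than the oracle's answer, so it preserves (2.1). Theorem 2.2 therefore applies to Algorithm 2.1 as well. If the method stops or cycles, we extend $\{x^k\}$ and $\{f_x^k\}$ as constant sequences. Then (1.3) always holds.

To describe the archive, number the descent steps $l=0,1,\dots$. Let $c_0,c_1,\dots$ be the successive centers and $u_0,u_1,\dots$ their approximate values. If step $l$, from $c_l$ to $c_{l+1}$, is made at iteration $k$, put

$$\tau_l:=t_k,\quad w_l:=v_k,\quad h_l:=\bar f_k,\quad \gamma_{l+1}:=u_l-\kappa w_l,\quad \sigma_l:=\sqrt{\tau_lw_l},\quad\lambda_l:=\sqrt{w_l/\tau_l}.$$

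At Step 4 we have $t_k|p^k|^2\le2v_k$ and $V_k>0$, and so $v_k>0$. Thus $u_{l+1}\le\gamma_{l+1}<u_l$, and

$$|c_{l+1}-c_l|\le\sqrt2\,\sigma_l,\qquad |p^k|\le\sqrt2\,\lambda_l,\qquad\sigma_l=w_l/\lambda_l=\tau_l\lambda_l.\tag{2.5}$$

Screening ensures that

$$h(c_{l+1})\le\gamma_{l+1}\quad\text{for every $h$ that is in $\mathcal A$ when step $l$ is screened.}\tag{2.6}$$

*Epochs.* We divide the run into epochs, each with a reference stepsize $\hat T$. The initial epoch has $\hat T:=T_1$. A new epoch begins whenever Step 3 produces $t_k>2\hat T$. Its reference stepsize is this new $t_k$. Its *opening cut* is the aggregate cut just computed with the rejected stepsize. Throughout an epoch, $t_k\le T_k\le2\hat T$.

*Phases.* We divide the descent steps of an epoch into consecutive phases. The first step opens a phase. If step $q$ opened the current phase, the next phase is opened by the first later step $l$ of the epoch with $\lambda_l<\lambda_q/2$. The *opening cut* of a phase opened by step $q$ is $h_q$.

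*Blocks.* A block is a nonempty set of steps $q\le l<r$ forming an epoch or a phase, or the part of one made so far. Its total predicted descent and its *mean cut* are

$$W:=\sum_{l=q}^{r-1}w_l,\qquad \sum_{l=q}^{r-1}\tau_lh_l\Big/\sum_{l=q}^{r-1}\tau_l.$$

A block is *proper* if it is an epoch other than the initial one, or a phase with $\kappa W>2w_q$. We put $K:=72/\kappa^2$ and assign to each proper block the number

$$\delta:=\sqrt{\kappa\hat TW/5}\ \ \text{for an epoch},\qquad \delta:=\frac{\kappa W}{3\lambda_q}\ \ \text{for a phase}.\tag{2.7}$$

The archive always contains the opening and mean cuts of the current epoch and the current phase, as far as they are defined. We call these the *running cuts*. The next lemma shows what must be remembered of a finished block.

**Lemma 2.3.** *Consider a block $q\le l<r$ and a point $x\in S$.*

(i) *If the mean cut is at most $\gamma_r$ at $x$, then $|x-c_r|^2\le|x-c_q|^2+2\sum_l\sigma_l^2$.*

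(ii) *If the block is a phase, then $\sum_l\sigma_l\le2W/\lambda_q$. If the block is proper, then $2\sum_l\sigma_l^2\le K\delta^2$.*

(iii) *Let the block be proper, and let $p$ be the vector $p^k$ computed with its opening cut $h$. Then $p\ne0$ and $h(c_r)\le\gamma_r$. If $h(x)\le\gamma_r$, then $\langle e,x-c_q\rangle\ge\delta$, where $e:=-p/|p|$.*

*Proof.* (i) By (2.4),

$$|x-c_{l+1}|^2-|x-c_l|^2\le2\langle c_l-c_{l+1},x-c_{l+1}\rangle\le2\sigma_l^2+2\tau_l(h_l(x)-u_l).$$

Sum over the block and use $\gamma_r\le u_l$.

(ii) In a phase, $\lambda_l\ge\lambda_q/2$ and $\sigma_l=w_l/\lambda_l$, which gives the first bound. For a proper phase this bound reads $\sum_l\sigma_l\le6\delta/\kappa$, and the second bound follows. For a proper epoch, $2\sum_l\sigma_l^2\le4\hat TW=20\delta^2/\kappa\le K\delta^2$.

(iii) A proper phase has at least two steps. So for either kind of block, $h$ is a running cut when step $r-1$ is screened, and (2.6) gives $h(c_r)\le\gamma_r$.

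The descent tests give $\gamma_r\le u_q-\kappa W$. Let $\alpha$ be the value of $\alpha_k$ computed with $h$. If $h(x)\le\gamma_r$, then (2.4) yields

$$-\langle p,x-c_q\rangle\ge\kappa W-\alpha.\tag{2.8}$$

For an epoch, the stepsize $t=\hat T/10$ was rejected at Step 3, so $-\alpha>t|p|^2/2$. The right side of (2.8) is then positive and at least $|p|\sqrt{2t\kappa W}=|p|\delta$. For a phase, $\alpha\le w_q<\kappa W/2$ and $|p|\le\sqrt2\lambda_q$, so the right side exceeds $\kappa W/2\ge|p|\delta$. In both cases, taking $x=c_r$ shows that $p\ne0$. ∎

In particular, $|c_r-c_q|\ge\delta>0$ for a proper block. We pair its opening cut and its mean cut, respectively, with the affine functions

$$\langle e,x-c_q\rangle-\delta\qquad\text{and}\qquad\frac{|x-c_q|^2-|x-c_r|^2+K\delta^2}{2|c_r-c_q|}.\tag{2.9}$$

The two pairs are the *guards* of the block. By Lemma 2.3 and the monotonicity of $\{\gamma_l\}$, each guard $(h,\chi)$ satisfies $|\nabla\chi|=1$ and

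$$x\in S,\quad m\ge r,\quad h(x)\le\gamma_m\quad\Longrightarrow\quad\chi(x)\ge0.\tag{2.10}$$

*Updating the archive.* Fix $\theta\ge0$ and a partition of the unit sphere into *cells* of diameter at most $\theta$. For $\theta=0$ the cells are points. For $\theta>0$ we use at most $(1+4/\theta)^n$ cells, for instance the nearest-point cells of a maximal $\theta/2$-separated set.

We keep two lists of guards, one for epochs and one for phases. An epoch is closed when Step 3 begins a new one, and the phase list is then emptied. Within an epoch, a phase is closed just after the step opening its successor has been accepted.

When a proper block $q\le l<r$ is closed, its guards are filed in the corresponding list, one at a time. If the gradients $\nabla\chi$ of two guards in a list lie in the same cell, only a guard with the smaller value $\chi(c_r)$ is kept.

The archive $\mathcal A$ consists of the running cuts, the cuts of the listed guards, and the mean cut of the initial epoch, if defined. It is used only in Step 4(b).

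## 3. Convergence

We first bound the length of certain polygonal paths. We then apply this bound twice, to the phases of one epoch and to the sequence of epochs.

For points $a_0,\dots,a_N\in\mathbb R^n$, put $d_j:=a_{j+1}-a_j$ and $\ell(i,j):=\sum_{i\le s<j}|d_s|$. Given $K\ge1$ and $\theta\ge0$, call an index $j<N$ *regular* if there are $\delta_j\ge0$ and a unit vector $e_j$ such that, for $j<m\le N$,

$$|a_{j+1}-a_m|^2\le|a_j-a_m|^2+K\delta_j^2+2\theta|d_j|\,\ell(j+1,m),\tag{3.1}$$

$$\langle e_j,a_m-a_j\rangle\ge\delta_j-\theta\,\ell(j+1,m).\tag{3.2}$$

Thus a regular step may move away from later points, provided that it starts correspondingly far from all of them. Taking $m=j+1$ in (3.2) gives $\delta_j\le|d_j|$.

In the next two lemmas, $B\subset\{0,\dots,N-1\}$ is a set outside which all indices are regular, and $\beta:=\sum_{j\in B}|d_j|$. We use the volume bound that a ball of radius $R$ contains at most $(1+2R/\rho)^n$ points with mutual distances greater than $\rho$.

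**Lemma 3.1.** *There are $\theta_1>0$ and $C_1\ge1$, depending only on $n$ and $K$, such that $\theta\le\theta_1$ implies*

$$\ell(0,N)\le C_1(\Delta+\beta),\qquad\text{where }\Delta:=\operatorname{diam}\{a_0,\dots,a_N\}.$$

*Proof.* For a subspace $U$ with orthogonal projector $P_U$, let

$$\ell_U(i,j):=\sum_{i\le s<j}|P_Ud_s|+\sum_{i\le s<j,\ s\in B}|d_s|.$$

We prove by induction on $b=0,\dots,n$ that there are $A_b\ge1$ and $\vartheta_b>0$, depending only on $n$ and $K$, such that

$$\ell(0,N)\le A_b\big(\ell_U(0,N)+\Delta\big)\tag{3.3}$$

for all paths as above with $\theta\le\vartheta_b$ and all $U$ of codimension $b$. The case $b=n$ is the lemma. For $b=0$, take $A_0=\vartheta_0=1$.

Let $U$ have codimension $b\ge1$. Put

$$A:=A_{b-1},\quad\eta:=\frac1{16KA},\quad G:=\Big(1+\frac8\eta\Big)^n,\quad A':=2A(64KG+26),\quad M:=2A'+4,$$

and assume $\theta\le\vartheta_b:=\min\{\vartheta_{b-1},\eta/(4M)\}$.

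*A local estimate.* Suppose that $i\le j<m$, that $R:=|a_m-a_j|>0$, and that

$$|P_U(a_m-a_j)|\le R/2,\qquad \max_{i\le s\le j}|a_s-a_j|\le2R,\qquad\ell(i,m)\le2MR.$$

We claim that

$$\ell(i,j)\le A'\big(\ell_U(i,j)+R\big).\tag{3.4}$$

Write $\ell:=\ell(i,j)$ and $\ell_U:=\ell_U(i,j)$, and let $s$ range over $i\le s<j$. Note that $\theta\ell(i,m)\le\eta R/2$.

By (3.2), the points $a_s$ with $s\notin B$ and $\delta_s>\eta R$ have mutual distances greater than $\eta R/2$. So there are at most $G$ of them. Since $\delta_s\le|d_s|\le4R$, we get

$$\sum_{s\notin B}\delta_s^2\le\eta R\ell+16GR^2.$$

For $z\in\{a_j,a_m\}$, put $\phi_s(z):=|a_{s+1}-z|^2-|a_s-z|^2$. All distances in this expression are at most $3R$. Thus $\sum_s\phi_s(z)\ge-9R^2$ and $\phi_s(z)\le6R|d_s|$. For $s\notin B$, (3.1) gives $\phi_s(z)\le K\delta_s^2+\eta R|d_s|$. Using $|\phi|=2\max\{\phi,0\}-\phi$, we obtain

$$\sum_s|\phi_s(z)|\le RX,\qquad X:=4K\eta\ell+(32KG+9)R+12\ell_U.$$

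Let $\xi:=(a_m-a_j)/R$. Since $\phi_s(a_j)-\phi_s(a_m)=2R\langle d_s,\xi\rangle$, it follows that $\sum_s|\langle d_s,\xi\rangle|\le X$.

Because $|P_U\xi|\le1/2$, the subspace $U':=U+\mathbb R\xi$ has codimension $b-1$, and every vector $d$ satisfies

$$|P_{U'}d|\le|P_Ud|+\frac{|\langle d,\xi-P_U\xi\rangle|}{|\xi-P_U\xi|}\le2|P_Ud|+2|\langle d,\xi\rangle|.$$

Regularity is inherited by the subpath $a_i,\dots,a_j$. The induction hypothesis for this subpath and $U'$ gives

$$\ell\le A(2\ell_U+2X+4R)=\tfrac12\ell+A\big(26\ell_U+(64KG+22)R\big).$$

This proves (3.4).

*Decomposition of the path.* We may assume $N\ge1$. We choose indices $N=j_0>j_1>\dots>j_I=0$ backwards. For the $i$th piece, which runs from $j_i$ to $j_{i-1}$, put

$$L_i:=\ell(j_i,j_{i-1}),\qquad F_i:=\ell_U(j_i,j_{i-1}),\qquad R_i:=|a_{j_{i-1}}-a_{j_i}|.$$

Call the piece *steep* if $F_i<R_i/2$. The first piece, and each piece following a nonsteep one, is a single step; for these, $L_i=R_i$. If piece $i$ is steep and $j_i>0$, let $j_{i+1}$ be the largest $j<j_i$ such that

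$$|a_j-a_{j_i}|>2R_i\quad\text{or}\quad\ell(j,j_i)>MR_i,$$

and let $j_{i+1}:=0$ if there is none.

Suppose that piece $i<I$ is steep and $L_i\le MR_i$. Then (3.4) applies to the indices $j_{i+1}+1\le j_i<j_{i-1}$. The remaining step of piece $i+1$ has length at most $R_{i+1}+2R_i$. Hence

$$L_{i+1}\le A'F_{i+1}+(A'+2)R_i+R_{i+1}.\tag{3.5}$$

If also $i+1<I$, then either $R_{i+1}>2R_i$, or else $R_{i+1}\le2R_i$ and $L_{i+1}>MR_i$. By (3.5) and the choice of $M$, we conclude that

$$R_{i+1}>2R_i\qquad\text{or}\qquad F_{i+1}>R_i\ge R_{i+1}/2.\tag{3.6}$$

If piece $i+1$ is steep, the first alternative must hold, and (3.5) gives $L_{i+1}\le(A'+2)R_{i+1}\le MR_{i+1}$. By induction on $i$, every steep piece $i<I$ therefore satisfies $L_i\le MR_i$. So it satisfies (3.5), and also (3.6) when $i\le I-2$.

Now $R_i\le2F_i$ for nonsteep pieces, and $R_i\le R_{i+1}/2+F_{i+1}$ for steep pieces with $i\le I-2$. The last two pieces have $R_i\le\Delta$. Summing gives $\sum_iR_i\le6\ell_U(0,N)+4\Delta$. Finally, by (3.5),

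$$\ell(0,N)\le A'\ell_U(0,N)+(A'+3)\sum_iR_i.$$

This yields (3.3) with $A_b:=7A'+18$. ∎

The diameter can be replaced by the distance between the end points.

**Lemma 3.2.** *There are $\bar\theta>0$ and $C_2$, depending only on $n$ and $K$, such that $\theta\le\bar\theta$ implies*

$$\ell(0,N)\le C_2(|a_N-a_0|+\beta).$$

*Proof.* Assume $\theta\le\theta_1$ and, by translation, $a_N=0$. Put $\ell:=\ell(0,N)$, $\eta:=1/(16KC_1)$ and

$$R_j:=\max\{2\theta\ell/\eta,\ \beta/\eta,\ |a_0|,\dots,|a_j|\}.$$

Lemma 3.1 gives $\ell(0,j)\le3C_1R_j$.

Call an index $j\notin B$, $j<N$, *wide* if $\delta_j>\eta R_j$. By (3.2) with $m=N$, we have $\delta_j\le2R_j$. In particular, $R_j>0$ for wide $j$. If $j<j'$ are wide, the point $z:=(R_j/R_{j'})a_{j'}$ lies on the segment from $a_{j'}$ to $a_N$. So (3.2) gives

$$|z-a_j|\ge\langle e_j,z-a_j\rangle\ge\delta_j-\theta\ell>\eta R_j/2.$$

The points $a_j/R_j$ with $j$ wide therefore lie in the unit ball at mutual distances greater than $\eta/2$. Their number is at most $G:=(1+4/\eta)^n$.

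For $s<j$, the increment $|a_{s+1}|^2-|a_s|^2$ is at most $2R_j|d_s|$ if $s\in B$. Otherwise, by (3.1), it is at most $K\delta_s^2+\eta R_j|d_s|$. Here $\delta_s^2\le4R_s^2$ if $s$ is wide, and $\delta_s^2\le\eta R_j|d_s|$ if it is not. Summing these bounds gives

$$R_j^2\le R_0^2+(2+6KC_1)\eta R_j^2+4K\sum_{s<j,\ s\text{ wide}}R_s^2.$$

Since $(2+6KC_1)\eta\le1/2$,

$$R_j^2\le2R_0^2+8K\sum_{s<j,\ s\text{ wide}}R_s^2.$$

As $j$ increases, the right side changes only at wide indices, each time by a factor of at most $1+8K$. Hence

$$\ell\le3C_1R_N\le C'R_0,\qquad C':=3C_1\sqrt{2(1+8K)^G}.$$

For $\theta\le\bar\theta:=\min\{\theta_1,\eta/(4C')\}$, this gives $\ell\le\max\{\ell/2,\,C'\beta/\eta,\,C'|a_0|\}$. Take $C_2:=C'/\eta$. ∎

We return to the algorithm, with $K=72/\kappa^2$ and $\theta\le\bar\theta$. From now on, $C$ denotes constants depending only on $n$ and $\kappa$. We consider the first $\bar l$ descent steps, and truncate the last epoch and phase accordingly. The next lemma shows that a discarded guard still holds approximately.

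**Lemma 3.3.** *Let $a_0,\dots,a_N$ be the successive boundary centers either of the nonempty epochs after the initial one, or of the phases of one epoch. If the block from $a_j$ to $a_{j+1}$ is proper, then $j$ is regular, with $\delta_j$ given by (2.7).*

*Proof.* By (2.9), it suffices to show that each guard $(h,\chi)$ of this block satisfies

$$\chi(a_m)\ge-\theta\ell(j+1,m)\qquad\text{for }j<m\le N.$$

For $m=j+1$, this follows from (2.9) and Lemma 2.3(iii).

Let $m\ge j+2$. For $j+1\le i<m$, consider the relevant list just after the block ending at $a_i$ has been closed. Let $\chi_i$ be the function in this list whose gradient lies in the cell of $\nabla\chi$. The filing rule gives

$$\chi_{j+1}(a_{j+1})\le\chi(a_{j+1}),\qquad \chi_i(a_i)\le\chi_{i-1}(a_i)\quad(j+1<i<m).$$

Each function $\chi_i-\chi$ is $\theta$-Lipschitz. By induction on $i$,

$$\chi_i(a_{i+1})\le\chi(a_{i+1})+\theta\ell(j+1,i+1).$$

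It remains to show that $\chi_{m-1}(a_m)\ge0$. The cut paired with $\chi_{m-1}$ was in $\mathcal A$ when the step producing $a_m$ was screened. Indeed, either it was already listed, or this very step closed the preceding phase, of which it was a running cut. So (2.6) and (2.10) give $\chi_{m-1}(a_m)\ge0$. ∎

**Lemma 3.4.** *Every nonempty epoch $q\le l<r$ satisfies*

$$\sum_{l=q}^{r-1}\sigma_l\le C\Big(|c_r-c_q|+\sqrt{\hat TW}\Big).$$

*Proof.* We first consider the steps $l$ that open phases. Let $\mu:=\sqrt{W/(2\hat T)}$. Those with $\lambda_l\ge\mu$ satisfy $\sum\sigma_l=\sum w_l/\lambda_l\le W/\mu$. Along the others, $\lambda_l<\mu$ decreases by a factor of at least two each time, so $\sum\sigma_l=\sum\tau_l\lambda_l\le4\hat T\mu$. The total over all opening steps is at most $3\sqrt{2\hat TW}$.

By Lemma 2.3(ii), an improper phase opened by step $l$ contributes at most $4\sigma_l/\kappa$ to the sum in the lemma. So all improper phases together contribute at most $C\sqrt{\hat TW}$.

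Apply Lemma 3.2 to the boundary centers of the phases, with $B$ indexing the improper ones. This is allowed by Lemma 3.3, and $\beta\le C\sqrt{\hat TW}$ by (2.5). Thus

$$\sum_j|d_j|\le C\Big(|c_r-c_q|+\sqrt{\hat TW}\Big).$$

By Lemma 2.3(ii) and (2.7), a proper phase $j$ contributes at most $6\delta_j/\kappa\le6|d_j|/\kappa$. The conclusion follows. ∎

We can now prove the main theorem. Let $\mathcal D$ be the set of iterations at which descent steps are made.

**Theorem 3.5.** *For each $n$ and $\kappa\in(0,1)$, there are $\bar\theta>0$ and $C<\infty$ such that the following holds for every problem (1.1), every oracle (1.2) and every run of Algorithm 2.1 with $0\le\theta\le\bar\theta$.*

(i) *The relations (1.3) hold, and for every $k$,*

$$\sum_{j<k}|x^{j+1}-x^j|\le\sum_{j\in\mathcal D,\ j<k}\sqrt{2t_jv_j}\le C\Big(|x^k-x^1|+\sqrt{T_1(f_x^1-f_x^k)}\Big).\tag{3.7}$$

(ii) *Either $|x^k|\to\infty$, or $\sum_k|x^{k+1}-x^k|<\infty$ and $x^k$ converges to a point $x^\infty\in S$ with $f(x^\infty)\le f_*+\epsilon$.*

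(iii) *If the solution set of (1.1) is nonempty and bounded, then the second alternative holds, and*

$$\sum_k|x^{k+1}-x^k|\le C\Big(D+\sqrt{T_1(f(x^1)-f_*+\epsilon)}\Big),$$

*where $D<\infty$ is the diameter of $\{x\in S:f(x)\le f(x^1)+\epsilon\}$.*

*Proof.* (i) We obtained (1.3) after Theorem 2.2, and the first inequality of (3.7) follows from (2.5).

Let $x^k=c_{\bar l}$, and let $l_0$ of the first $\bar l$ descent steps belong to the initial epoch. All later nonempty epochs are proper. By Lemma 3.3 and Lemma 3.2 with $B=\emptyset$, their displacements $d_j$ satisfy $\sum_j|d_j|\le C|c_{\bar l}-c_{l_0}|$. For each of these epochs,

$$\sqrt{\hat TW}=\sqrt{5/\kappa}\,\delta_j\le\sqrt{5/\kappa}\,|d_j|.$$

For the initial epoch, the descent tests give $\sqrt{\hat TW}\le\omega:=\sqrt{T_1(u_0-u_{\bar l})/\kappa}$. Summing the bounds of Lemma 3.4, we obtain

$$\sum_{l<\bar l}\sigma_l\le C\big(|c_{l_0}-c_0|+\omega+|c_{\bar l}-c_{l_0}|\big).$$

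Next,

$$|c_{\bar l}-c_{l_0}|\le|c_{\bar l}-c_0|+2\omega.$$

This is trivial if $l_0\in\{0,\bar l\}$. Otherwise it follows from (2.6) and Lemma 2.3(i), because the mean cut of the initial epoch stays in $\mathcal A$ and $2\sum_{l<l_0}\sigma_l^2\le4\omega^2$. The triangle inequality now gives $|c_{l_0}-c_0|\le2|c_{\bar l}-c_0|+2\omega$, and (3.7) follows.

(ii) If $|x^k|$ does not tend to infinity, then some subsequence is bounded. Along it, $f_x^k\ge f(x^k)-\epsilon_f$ is bounded below, so the right side of (3.7) is bounded. Hence the path has finite length and converges. Its limit lies in $S$, and is $\epsilon$-optimal by (1.3) and the continuity of $f$.

(iii) A closed convex function with a nonempty bounded set of minimizers has bounded level sets, so $D<\infty$. By (2.1),

$$f_*-\epsilon_f\le f(x^k)-\epsilon_f\le f_x^k\le f_x^1\le f(x^1)+\epsilon_g.$$

Thus $|x^k-x^1|\le D$ and $f_x^1-f_x^k\le f(x^1)-f_*+\epsilon$. Insert these bounds in (3.7). ∎

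*Remark* 3.6. The existence of a minimizer cannot exclude the first alternative in (ii), for any deterministic method that achieves (1.3) without knowing $\epsilon$. Let $\epsilon>0$, $S=\mathbb R$, $\varphi(x):=\epsilon\exp(-x)$ and $f:=\max\{\varphi,\epsilon\}$. On the exact oracle for $\varphi$, (1.3) forces $x^k\to\infty$. The same oracle satisfies (1.2) for $f$, with $\epsilon_f=\epsilon$ and $\epsilon_g=0$, and every $x\ge0$ minimizes $f$.

## 4. Modifications

### 4.1. Aggregated and full bundles

The proof of (3.7) uses only (2.3), (2.4), the tests of Steps 2–4 and the bound $t_k\le T_k$. Theorem 3.5 therefore also covers the two-piece model $\check f_{k+1}:=\max\{\bar f_k,f_{k+1}\}$, for which (1.3) is established in [Kiw06, section 4.1].

At the other extreme, keeping every linearization makes screening unnecessary.

**Corollary 4.1.** *If $J^k=\{1,\dots,k\}$ for all $k$, then the conclusions of Theorem 3.5 hold for the unmodified method of [Kiw06].*

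*Proof.* Every archived cut satisfies $h(y^{k+1})\le\check f_k(y^{k+1})=f_x^k-v_k$. So Step 4(b) never acts. ∎

### 4.2. Omitting the screening

Without Step 4(b), discarding old linearizations can destroy convergence, however slowly they are discarded.

**Proposition 4.2.** *Let $\kappa\in(0,1)$ and $\epsilon\in(0,1]$, and let $m_k\to\infty$ be integers with $1\le m_k\le\max\{1,k-1\}$. For $f=|\cdot|$ on $S=\mathbb R^2$, there are a starting point and an oracle with $\epsilon_f=\epsilon$, $\epsilon_g=0$ that have the following property. In every run without Step 4(b), with $t_1=T_1=1$ and $\min J^k\ge m_k$, the cluster points of $\{x^k\}$ form the circle $|x|=\epsilon/2$.*

*Proof.* Put $\rho:=\epsilon/2$. Choose $\beta\in(0,1/2]$ with $\beta/\pi$ irrational and $\cos2\beta>\kappa$. Choose $1=k_1<k_2<\cdots$ so that the numbers $N_i:=k_{i+1}-k_i\ge2^i$ are nondecreasing and $m_k\ge k_i$ for all $k\ge k_{i+1}$. Define

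$$\omega_1:=0,\qquad\omega_{k+1}:=\omega_k+\beta/N_i\quad(k_i\le k<k_{i+1}),$$

$$z_k:=\rho(\cos\omega_k,\sin\omega_k),\qquad d_k:=z_{k+1}-z_k.$$

The points $z_k$ are distinct, and their cluster points form the circle of radius $\rho$. The lengths $|d_k|\le1$ are nonincreasing, and $\sum_k|d_k|^2\le\rho^2\beta^2\le\rho$.

At $z_k$, let the oracle return

$$f_k(x):=-\kappa\sum_{s<k}|d_s|^2-\langle d_k,x-z_k\rangle,$$

and let it be exact elsewhere. Since $\langle d_k,z_k\rangle\le0$, we have $f_k\le|\cdot|$. Also $f_k(z_k)\ge-\rho=|z_k|-\epsilon$. So (1.2) holds.

Start at $z_1$. Suppose that $x^j=y^j=z_j$ for $j\le k$ and that $t_k=1$. Let $j\in J^k$ with $j<k$. Then $\omega_{k+1}-\omega_j\le2\beta$, so $\langle d_j,d_s\rangle>\kappa|d_s|^2$ for $j<s\le k$. Therefore

$$\begin{aligned}f_k(z_{k+1})-f_j(z_{k+1})&=\sum_{s=j}^k\langle d_j,d_s\rangle-\kappa\sum_{s=j}^{k-1}|d_s|^2-|d_k|^2\\&>(1-\kappa)(|d_j|^2-|d_k|^2)\ge0.\end{aligned}$$

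Thus $\check f_k=f_k$ near $z_{k+1}$, and (2.2) gives $y^{k+1}=z_{k+1}$, $\nu_k^k=1$, $v_k=|d_k|^2$ and $\alpha_k=0$. The method neither stops nor increases its stepsize, and the descent test holds with equality. Hence $x^{k+1}=z_{k+1}$ and $t_{k+1}=1$, which completes the induction. ∎

### 4.3. Storage

We count the archived cuts in two ways.

**Proposition 4.3.** (i) *If $\theta>0$, then $|\mathcal A|\le5+2(1+4/\theta)^n$ at all times.*

(ii) *Let $\theta\ge0$ and $\zeta\in(0,1]$. As long as all computed values $V_k$ exceed $\zeta$, we have $|\mathcal A|\le6\log_2(1/\zeta)+O(1)$. The last term depends only on $\epsilon$, $\kappa$, $T_1$ and, once a descent step has been made, $\lambda_0$.*

*Proof.* (i) There are at most four running cuts and one cut for the initial epoch. Each list has at most one guard per cell.

(ii) Each closed block files at most two guards. So it suffices to count the epochs, and the phases of the current epoch.

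Taking $x=x^k$ in (2.4) gives $\alpha_k\ge-\epsilon$. Hence the vector $p$ that accompanies the opening cut of a noninitial epoch satisfies

$$\zeta^2<|p|^2<20\epsilon/\hat T.$$

Since $\hat T$ more than doubles from one epoch to the next, there are at most $2\log_2(1/\zeta)+O(1)$ epochs.

Let $q$ be the first step of a noninitial epoch. Apply (2.8) to the block consisting of this step alone, with $x=c_{q+1}$. This gives $\kappa w_q\le\sqrt2\,|p|\sigma_q$, and so

$$\lambda_q^2\le\frac{40\epsilon}{\kappa^2\hat T}.$$

At every descent step $l$ of an epoch, $\zeta<V_k\le\max\{\sqrt2\lambda_l,\,2\hat T\lambda_l^2\}$. Thus

$$\lambda_l^2>\min\{\zeta^2/2,\ \zeta/(2\hat T)\}.$$

As $\hat T\ge T_1$, these bounds give $\lambda_q/\lambda_l=O(1/\zeta)$. The same holds in the initial epoch, where $q=0$ and $\hat T=T_1$. An epoch therefore has at most $\log_2(1/\zeta)+O(1)$ phases. ∎

### 4.4. A lower bound on the stepsizes

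Step 6 may be required to keep $t_k\ge t_{\min}>0$. For bounded centers, the descent tests alone then give $\sum_{k\in\mathcal D}V_k^2<\infty$. Theorem 3.5 lowers the exponent to one.

**Corollary 4.4.** *In the setting of Theorem 3.5, suppose that $\{x^k\}$ has a cluster point and $t_k\ge t_{\min}>0$ for all $k$. Then $\sum_{k\in\mathcal D}V_k<\infty$.*

*Proof.* The centers converge, so (3.7) gives $\sum_{k\in\mathcal D}\sqrt{v_k}<\infty$. For $k\in\mathcal D$ we have $V_k\le\sqrt{2v_k/t_{\min}}+v_k$. ∎

## 5. Lagrangian relaxation

Consider the primal problem

$$\psi_0^{\max}:=\max\{\psi_0(z):\psi(z)\ge0,\ z\in Z\},\qquad\psi:=(\psi_1,\dots,\psi_n).$$

We assume that $Z$ is compact and convex, that each $\psi_j$ is concave and continuous on $Z$, and that $\psi(\check z)>0$ for some $\check z\in Z$. The dual problem is (1.1) with

$$S=\mathbb R^n_+,\qquad f(y)=\max_{z\in Z}\{\psi_0(z)+\langle y,\psi(z)\rangle\},$$

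and its solution set is nonempty and bounded. Suppose that the oracle finds an $\epsilon$-maximizer $z$ and returns $\psi_0(z)+\langle\cdot,\psi(z)\rangle$. Then (1.2) holds with $\epsilon_f=\epsilon$ and $\epsilon_g=0$.

Every cut $h$ is a convex combination of such answers. We store with $h$ the same combination $z_h$ of the corresponding primal points. Concavity gives $\psi_0(z_h)\ge h(0)$ and $\psi(z_h)\ge\nabla h$. Let $\tilde z^k\in Z$ be the point stored with $\bar f_k$.

**Theorem 5.1.** *Under these assumptions, run Algorithm 2.1 with $0\le\theta\le\bar\theta$. Then the multipliers $x^k$ converge, along a path of finite length, to an $\epsilon$-optimal dual solution. If also $t_k\ge t_{\min}>0$ for all $k$, then*

$$\sum_{k\in\mathcal D}\max\Big\{0,\ \psi_0^{\max}-\epsilon-\psi_0(\tilde z^k),\ -\min_{1\le j\le n}\psi_j(\tilde z^k)\Big\}<\infty.$$

*Proof.* The first assertion is Theorem 3.5(iii).

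For the second, we use the estimates of [Kiw06, Lem. 5.1], which here follow from (2.4). Taking $x=0$ in (2.4), and then letting $x$ tend to infinity along each coordinate axis, we get

$$\psi_0(\tilde z^k)\ge f_x^k-\alpha_k-\langle p^k,x^k\rangle,\qquad\psi(\tilde z^k)\ge\nabla\bar f_k\ge p^k.$$

Weak duality gives $f_x^k\ge f_*-\epsilon\ge\psi_0^{\max}-\epsilon$. So the $k$th term of the series is at most $(1+|x^k|)V_k$. Since $\{x^k\}$ is bounded, Corollary 4.4 completes the proof. ∎

## References

[BoD22] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, J. Convex Anal., 29 (2022); arXiv:2003.04201.

[CoL93] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Programming, 62 (1993), pp. 261–275.

[DDD19] A. Daniilidis, R. Deville, and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl., 182 (2019); arXiv:1802.09637.

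[DDDL15] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25 (2015), pp. 1211–1239.

[Hin01] M. Hintermüller, *A proximal bundle method based on approximate subgradients*, Comput. Optim. Appl., 20 (2001), pp. 245–266.

[Kiw90] K. C. Kiwiel, *Proximity control in bundle methods for convex nondifferentiable minimization*, Math. Programming, 46 (1990), pp. 105–122.

[Kiw06] K. C. Kiwiel, *A proximal bundle method with approximate subgradient linearizations*, SIAM J. Optim., 16 (2006), pp. 1007–1023.

[KMJB24] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, *A universal transfer theorem for convex optimization algorithms using inexact first-order oracles*, in Proceedings of the 41st International Conference on Machine Learning, PMLR 235, 2024.

[MaP91] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, 38 (1991), pp. 211–227.

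[OSL14] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, *Convex proximal bundle methods in depth: A unified analysis for inexact oracles*, Math. Program., 148 (2014), pp. 241–277.

[StT17] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc., 96 (2017); arXiv:1707.04922.

[XLP26] J. Xu, G. Li, and T. K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods*, preprint, arXiv:2610.26263, 2026.
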